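# Stochastic $k$-Center with an Unbounded Number of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic $k$-center problem we place $k$ centers in $\mathbb R^d$ so as to minimize the expected maximum distance from a set of independent random points to the centers. Huang and Li gave a PTAS for constant $k$ and $d$. Later schemes are faster, but they are all at least exponential in $k$. We remove the restriction on $k$ in every fixed dimension $d\ge2$, in both the existential and the locational uncertainty model. For an input of size $N$ and any $\delta\in[0,1]$, we find at most $(1+\delta)k$ centers of cost at most $1+\varepsilon$ times the optimum for $k$ centers, in randomized time
$$(1/\varepsilon)^{O(\min\{k^{1-1/d},\ \delta^{-(d-1)}\})}\cdot 2^{(1/\varepsilon)^{O(1)}}\cdot k^{O(1)}N\log^{O(1)}N .$$
For fixed $\varepsilon$, this is polynomial for all $k$ with $(1+o(1))k$ centers, and subexponential in $k$ with no extra center. Both terms of the minimum are optimal under Gap-ETH. We also give a deterministic scheme with no extra center that runs in time $(1/\varepsilon)^{O(k)}N\log^{O(1)}N$. Under ETH, time $f(k)(N/\varepsilon)^{o(k)}$ is impossible even in the plane, which separates the stochastic problem from its deterministic counterpart.

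## 1 Introduction

Facilities often have to be placed before it is known which clients will appear, or where. If the quality of service is determined by the worst-served client, the natural objective is an expected maximum distance. This objective contains $k$-center as the case in which all clients are certain, and it tends to weighted $k$-median as the clients become rare. We study how the complexity of approximating it depends on the number of facilities. We begin with the models and the problem.

**Stochastic Geometry Models:** An instance $\mathcal P$ consists of $n$ independent *nodes*. Two models are standard.

1. *Existential uncertainty model:* each node has one location in $\mathbb R^d$ and is present with a given probability.
2. *Locational uncertainty model:* each node is present, and its location has a given distribution with finite support.

We treat the two together. Each node has a list of *atoms*. An atom $a$ has a location $s_a\in\mathbb R^d$ and a probability $p_a>0$, and the probabilities of one node sum to at most $1$. The node realizes exactly the atom $a$ with probability $p_a$, and is absent with the remaining probability. The total number of atoms is $N$.

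**Stochastic $k$-Center:** Write $\mathrm{dist}(s,F)$ for the Euclidean distance from a point $s$ to a set $F$.

**Definition 1.** The cost of a finite set $F\subset\mathbb R^d$ is
$$\mathrm K(\mathcal P,F)=\mathbb E\Big[\max_{a\text{ realized}}\mathrm{dist}(s_a,F)\Big],$$
where an empty maximum is $0$. The stochastic $k$-center problem is to minimize this cost subject to $|F|\le k$. We denote the minimum by $\mathrm{OPT}$.

Throughout, $d\ge2$ is fixed, and all hidden constants, including those in exponents, may depend on $d$. The number $k$ is part of the input.

### 1.1 Previous Results and Our Contributions

Cormode and McGregor [10] and Guha and Munagala [18] obtained constant-factor approximations in finite metrics, the former with extra centers. For $k=1$, approximation schemes are due to Munteanu, Sohler and Feldman [28] and to Krivošija and Munteanu [25]. Huang and Li [21] gave the first PTAS for constant $k$ and $d$. In the existential model it takes time $n^{O(\varepsilon^{-(2d+2)}dk^5)}$.

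Two later randomized schemes are faster and work in arbitrary dimension. Abbasi et al. [1] handle every monotone norm of the distance vector. The cost above is such a norm, so their theorem gives time $2^{\tilde O(k/\varepsilon^5)}N^{O(1)}$. Gelten, Monemizadeh, Müller and Munteanu [17] obtain time $2^{\tilde O(k^4/\varepsilon^6)}$ times a near-linear function of the input size. Neither bound is polynomial once $k$ grows faster than $\log N$.

**Approximation Schemes:** Our main result applies to every $k$.

**Theorem 2.** *In either uncertainty model there is a randomized algorithm that, given $k$, $\varepsilon\in(0,1/2]$ and $\delta\in[0,1]$, returns at most $(1+\delta)k$ centers whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. Its running time is*
$$(1/\varepsilon)^{O(\min\{k^{1-1/d},\ \delta^{-(d-1)}\})}\cdot 2^{(1/\varepsilon)^{O(1)}}\cdot k^{O(1)}N\log^{O(1)}N,$$
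*where the minimum is $k^{1-1/d}$ if $\delta=0$.*

Costs can be evaluated exactly, so repetition amplifies the success probability. For fixed $\varepsilon$, two cases are worth noting.

- With $\delta=(\log N)^{-1/(d-1)}$, the algorithm takes polynomial time for **every** $k$ and uses $(1+o(1))k$ centers. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, some extra centers are necessary for this [13].
- With $\delta=0$, the dependence on $k$ is $2^{O(k^{1-1/d})}$. This gives a PTAS with no extra center for all $k=O(\log^{d/(d-1)}N)$.

For high accuracy we give a second scheme. Under the assumptions of [21], it is deterministic, near-linear in $N$ and polynomial in $1/\varepsilon$.

**Theorem 3.** *In either uncertainty model, for $\varepsilon\in(0,1/2]$, one can deterministically find at most $k$ centers of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $(1/\varepsilon)^{O(k)}N\log^{O(1)}N$.*

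Like [21], and unlike [1, 17], both theorems require fixed dimension.

**Lower Bounds:** Each term of the minimum in Theorem 2 has the right order. In the next two theorems, the hypotheses are understood in their randomized form when the algorithm is randomized.

**Theorem 4.** *Let $\varepsilon=1/20$, and consider the task of Theorem 2 on instances in which all probabilities are $1$.*

1. *Under ETH, the case $\delta=0$ cannot be solved in time $2^{o(k^{1-1/d})}N^{O(1)}$.*
2. *Under Gap-ETH, the task cannot be solved for all $\delta>0$ in time $2^{o(\delta^{-(d-1)})}N^{O(1)}$.*

For $d=2$ and some constant $\varepsilon$, the first part was proved by Blank et al. [6].

For deterministic points, Agarwal and Procopiuc [2] achieve time $O(n\log k)+(k/\varepsilon)^{O(k^{1-1/d})}$. We show that this bound cannot extend to stochastic points.

**Theorem 5.** *Assume ETH. In either uncertainty model, even for $d=2$, a $(1+\varepsilon)$-approximation with $k$ centers cannot be computed*

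1. *in time $f(k)(N/\varepsilon)^{o(k)}$ for any computable $f$, or*
2. *in time $(1/\varepsilon)^{O(k^c)}\,2^{(1/\varepsilon)^{o(1)}}N^{O(1)}$ for any constant $c<1$.*

Thus the exponent in Theorem 3 is optimal, and the factor $2^{(1/\varepsilon)^{O(1)}}$ in Theorem 2 cannot be removed.

**Our techniques:** We first construct $k\cdot(1/\varepsilon)^{O(1)}$ candidate centers. Their number depends neither on $N$ nor on the range of the probabilities. The construction combines radii in the style of Mettu and Plaxton [27] with well-separated pairs [7], and it already yields Theorem 3.

Next we divide the atoms at a low quantile of the optimal maximum distance. Most atoms are close to a center. They may have a huge total probability, so their distances must be preserved in the worst case. The remaining atoms have total probability $O(\log(1/\varepsilon))$, so their errors need only be small on average. One random hierarchy of cube separators meets both requirements. It uses the separator argument of Smith and Wormald [31] (see also [4]) and portals as in Arora, Raghavan and Rao [3]. At large separators we open extra centers along the boundary, an idea used by Bhattiprolu and Har-Peled [5] to separate Voronoi diagrams. At small separators we guess the centers that matter across the boundary.

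Finally, an expected maximum is not a sum over regions, and one node may have atoms in many regions. We hash the nodes into $(1/\varepsilon)^{O(1)}$ groups and apply a union bound within each group. This gives a function of a few additive statistics that bounds the cost of every solution from above, and is almost exact for the solution we seek. We optimize it by a dynamic program with the usual rounding of multi-objective tables (cf. [30]).

### 1.2 Other Related Work

For deterministic points, the shifting technique of Hochbaum and Maass [20] gives approximation schemes with $(1+\delta)k$ centers. Approximation schemes for low-dimensional $k$-median with arbitrary $k$ appear in [3, 9]. Har-Peled and Mazumdar [19] construct candidate sets for $k$-median of size $O(k^2\varepsilon^{-2d}\log^2n)$. Fomin et al. [14] study a different interpolation between $k$-center and $k$-median. Kar, Roy and Sahu [23] use separators for group-fair $k$-center. Huang and Li [21] also treat the stochastic $j$-flat-center problem, which we do not consider here.

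## 2 Preliminaries

**Conventions.** Our algorithms run on a real RAM with floors, roots, logarithms and, for Theorem 2, uniform random reals. A *$\rho$-net* of a set $X$ is a finite set within distance $\rho$ of every point of $X$; we take nets from grids. We assume that $\varepsilon$ is below a constant depending on $d$ and prove the ratio $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems. Put $\lambda=\ln(1/\varepsilon)\ge1$. Fix an optimal solution $F^*$, and let $x^*_a=\mathrm{dist}(s_a,F^*)$.

**Expected maxima.** For a set $Y$ of atoms let $p(Y)=\sum_{a\in Y}p_a$. For a nonnegative vector $x$ indexed by the atoms and for $t\ge0$, define
$$\Phi(x)=\mathbb E\Big[\max_{a\text{ realized}}x_a\Big],\qquad H_x(t)=\Pr\Big[\max_{a\text{ realized}}x_a>t\Big],\qquad \mu_x(t)=p(\{a:x_a>t\}).$$
Then $\Phi(x)=\int_0^\infty H_x(t)\,dt$. The function $\Phi$ is monotone, homogeneous and subadditive, and
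$$\max_ap_ax_a\le\Phi(x)\le\min\Big\{\max_ax_a,\ \sum_ap_ax_a\Big\}.\tag{1}$$
If $q_i(t)$ is the total probability of the atoms of node $i$ with $x_a>t$, then $H_x(t)=1-\prod_i(1-q_i(t))$. Hence $\Phi(x)$ can be computed in time $O(N\log N)$ by sweeping $t$ downward.

**Lemma 6.** *For all $x$ and $t$,*
$$\frac{\mu_x(t)}{1+\mu_x(t)}\le1-e^{-\mu_x(t)}\le H_x(t)\le\mu_x(t).\tag{2}$$
*For every set $Y$ of atoms,*
$$\sum_{a\in Y}p_ax_a\le(1+p(Y))\,\Phi(x).\tag{3}$$

*Proof.* Inequality (2) follows from $e^u\ge1+u$ and the union bound. For (3), set the entries of $x$ outside $Y$ to zero, which does not increase $\Phi$. Now $\mu_x(t)\le p(Y)$, so (2) gives $\mu_x(t)\le(1+p(Y))H_x(t)$. Integrate over $t$. ∎

**Two standard tools.** The first lemma below uses the greedy algorithm of Dyer and Frieze [12], and the second uses the hash functions of Fredman, Komlós and Szemerédi [15]. Proofs are included in Appendix A.

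**Lemma 7.** *In time $O(kN)$ one can find either a solution of cost $0$, or $O(\log N)$ positive numbers one of which lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.*

**Lemma 8.** *For every integer $B\ge2$, there is a distribution on functions from the nodes to $\{0,\dots,B-1\}$ under which any two distinct nodes collide with probability at most $3/B$. Its support has size $(B\log N)^{O(1)}$ and can be enumerated efficiently.*

We run our algorithms for each number $\Delta$ given by Lemma 7 and keep the best output. In the analysis we assume $\mathrm{OPT}\le\Delta\le2\,\mathrm{OPT}$. A run that exceeds the time or size bounds proved under this assumption is aborted.

## 3 Stochastic Minimum $k$-Center

We prove Theorem 2 in four steps. Step 1 discretizes the centers. Step 2 finds a near-optimal solution with useful structure. Step 3 builds a tree with a short list of choices at each vertex. Step 4 optimizes over these choices.

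### Step 1: A candidate set of size linear in $k$

**Lemma 9.** *In time $(k/\varepsilon)^{O(1)}N\log^{O(1)}N$ one can deterministically compute a set $Z$ of $O(k\varepsilon^{-3d-1})$ points with the following property. For every $c\in\mathbb R^d$ there are $\varphi(c)\in Z$ and a nonnegative vector $e^c$ with $\sum_ap_ae^c_a=O(\varepsilon\Delta/k)$ such that every atom $a$ satisfies*
$$\|s_a-\varphi(c)\|\le(1+\varepsilon)\|s_a-c\|+16\varepsilon\Delta+e^c_a.\tag{4}$$

*Proof.* Let $\theta=\varepsilon^{d+1}\Delta/k$. Let $U(s,R)$ be the closed axis-parallel cube with center $s$ and side $2R/\sqrt d$. All its points are within distance $R$ of $s$. Let $m(s,R)$ be the total probability of the atoms in this cube, and put
$$R_a=\min\{R\ge\varepsilon\Delta:\ R\cdot m(s_a,R)\ge\theta\}.$$
Start with $A=\emptyset$, scan the atoms by nondecreasing $R_a$, and add $s_a$ to $A$ if $\mathrm{dist}(s_a,A)>4R_a$. For $z\in A$, let $R_z$ be the radius of the atom that added it. At the end, $\mathrm{dist}(s_a,A)\le4R_a$ for all $a$, and distinct $z,z'\in A$ satisfy $\|z-z'\|>4\max\{R_z,R_{z'}\}$.

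*Size of $A$.* At most $k$ points $z\in A$ have $\mathrm{dist}(z,F^*)\le2R_z$, since no two of them can share a nearest center. By packing, $O(k\varepsilon^{-d})$ points have $\mathrm{dist}(z,F^*)\le4\Delta$. For any other $z$, each atom in $U(z,R_z)$ has $x_a^*>\max\{R_z,2\Delta\}$. These cubes are disjoint, and each contributes at least $\theta$ to $\sum_{a:x_a^*>2\Delta}p_ax^*_a$. Markov's inequality gives $H_{x^*}(2\Delta)\le1/2$, so $\mu_{x^*}(2\Delta)\le1$ by (2). By (3), the sum is at most $2\Delta$. Therefore $|A|=O(k\varepsilon^{-d-1})$.

*The set $Z$.* A well-separated pair decomposition [7] provides, in polynomial time, $O(|A|)$ ordered pairs of points of $A$ with the following property. For any distinct $z,z'\in A$, some listed pair $(y,y')$ satisfies $\|z-y\|,\|z'-y'\|\le\|z-z'\|/4$. For each listed pair, put $\tau=\|y-y'\|$ and take an $(\varepsilon^2\tau/6)$-net of the ball of radius $5\tau$ about $y$. Each net has $O(\varepsilon^{-2d})$ points. Let $Z$ be the union of $A$ and these nets.

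*Moving a center.* Let $z$ be a point of $A$ nearest to $c$, and let $\rho=\|c-z\|$. If $\rho\le16\varepsilon\Delta$, take $\varphi(c)=z$ and $e^c=0$. Otherwise call an atom

- *far* if $\|s_a-c\|>\rho/\varepsilon$;
- *stray* if it is not far and $\mathrm{dist}(s_a,A)>\rho/4$;
- *anchored* in the remaining case.

Set $e^c_a=\rho$ for stray atoms and $e^c_a=0$ for the others. A stray atom has $R_a>\rho/16>\varepsilon\Delta$, and so $m(s_a,\rho/16)<16\theta/\rho$. Cover the ball of radius $\rho/\varepsilon$ about $c$ by $O(\varepsilon^{-d})$ axis-parallel cubes of side $\rho/(16\sqrt d)$. If such a cube contains a stray atom $a$, it lies inside $U(s_a,\rho/16)$. Hence $\sum_ap_ae^c_a=O(\varepsilon^{-d}\theta)=O(\varepsilon\Delta/k)$.

We will choose $\varphi(c)$ within distance $\rho$ of $c$, which gives (4) for far and stray atoms. Every anchored atom has $\|s_a-c\|\ge3\rho/4$. There are two cases.

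Suppose that some $z'\in A$ satisfies $\rho/2<\|z-z'\|\le2\rho/\varepsilon$. The corresponding listed pair has $\|z-z'\|/2\le\tau\le3\rho/\varepsilon$, and $\|c-y\|\le\rho+\|z-z'\|/4\le5\tau$. Its net therefore contains a point $\varphi(c)$ within distance $\varepsilon\rho/2$ of $c$. This gives (4) for anchored atoms.

If there is no such $z'$, take $\varphi(c)=z$. Let $a$ be anchored, and let $z'$ be its nearest point of $A$. Then $\|z-z'\|\le\rho+\rho/\varepsilon+\rho/4\le2\rho/\varepsilon$, which forces $\|z-z'\|\le\rho/2$. Thus $\|s_a-z\|\le3\rho/4\le\|s_a-c\|$.

*Running time.* A range tree evaluates $m(s,R)$ in time $\log^{O(1)}N$. The step function $m(s_a,\cdot)$ can jump only at $\sqrt d$ times a coordinate difference between $s_a$ and another atom. Once the atoms are sorted in each coordinate, these values form $2d$ implicit sorted lists. Binary search in each list locates the step at which $R\cdot m(s_a,R)$ reaches $\theta$, and this determines $R_a$. The scan takes time $O(N|A|)$. ∎

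*Proof of Theorem 3.* By (1), (4) and subadditivity,
$$\mathrm K(\mathcal P,\varphi(F^*))\le(1+\varepsilon)\mathrm{OPT}+16\varepsilon\Delta+\sum_{c\in F^*}\sum_ap_ae^c_a=(1+O(\varepsilon))\mathrm{OPT}.$$
Since $|Z|=O(k\varepsilon^{-3d-1})$, the set $Z$ has $(1/\varepsilon)^{O(k)}$ subsets of size at most $k$. Evaluate all the nonempty ones. ∎

### Step 2: A structured near-optimal solution

The algorithm tries every value $g=2^j\varepsilon\Delta$ with $j$ an integer and $0\le j\le\log_2(4/\varepsilon)$. For each value, partition $\mathbb R^d$ into half-open grid *cells* of side $g$.

The $3^dk$ nonempty cells of largest total probability are *heavy*; if there are fewer nonempty cells, all of them are heavy. A cell is *active* if it lies in the block of $3^d$ cells centered at a heavy cell. There are at most $9^dk$ active cells. Inside each active cell, fix an $(\varepsilon g/2)$-net consisting of $O(\varepsilon^{-d})$ *fine points*.

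The *shield* $G(\Box)$ of a cell $\Box$ is a $(g/2)$-net of its closed $(g/2)$-neighborhood. It has at most $c_1=O(1)$ points, and
$$\mathrm{dist}(s,G(\Box))\le\max\{g/2,\ \mathrm{dist}(s,\Box)\}\qquad\text{for all }s\in\mathbb R^d.\tag{5}$$
Indeed, a point outside the neighborhood is at distance $\mathrm{dist}(s,\Box)-g/2$ from it.

**Lemma 10.** *For one of the values of $g$, there are a list $C$ of at most $k$ centers, a vector $w$, and a set $Y$ of atoms with the following properties.*

1. *Each center has a* home. *The home is either an active cell of which the center is a fine point, or a point of $Z$ equal to the center. No cell is the home of more than $c_1$ centers.*
2. *For all $a$ we have $w_a\ge\max\{g/2,\mathrm{dist}(s_a,C)\}$. Moreover, $\Phi(w)\le\mathrm{OPT}+O(\varepsilon\Delta)$.*
3. *We have $p(Y)\le2\lambda$. Every atom $a\notin Y$ is within distance $\min\{2g,w_a\}$ of a center whose home is a cell.*

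*Proof.* Let $M$ be the random maximum distance of $F^*$. Put
$$r_0=\min\{t\ge0:\Pr[M\le t]\ge\varepsilon\},\qquad r=\max\{r_0,\varepsilon\Delta\}.$$
Markov's inequality gives $r\le2\Delta$, so one of the values of $g$ satisfies $r\le g<2r$. Let $v_a=\max\{r,x_a^*\}$. Since $\Pr[M<r_0]\le\varepsilon$,
$$\Phi(v)\le\mathbb E[\max\{M,r\}]\le\mathrm{OPT}+\varepsilon\Delta+\varepsilon r_0\le\mathrm{OPT}+3\varepsilon\Delta .$$

Let $C_1$ be a smallest set such that $\mathrm{dist}(s,C_1)\le\max\{r,\mathrm{dist}(s,F^*)\}$ for all $s\in\mathbb R^d$. Then $|C_1|\le k$. No cell contains more than $c_1$ points of $C_1$, since by (5) we could replace them by the shield of the cell.

To obtain $C$, move each $c\in C_1$ that lies in an active cell to a nearest fine point of that cell, and make the cell its home. This move has length at most $\varepsilon g/2\le\varepsilon r$. Move every other $c\in C_1$ to $\varphi(c)$, which becomes its home. Property 1 holds. By Lemma 9 and (1), property 2 holds for
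$$w_a=(1+\varepsilon)v_a+16\varepsilon\Delta+\sum_{c\in C_1}e^c_a .$$

By (2), $e^{-\mu_{x^*}(r)}\ge\Pr[M\le r]\ge\varepsilon$, so $\mu_{x^*}(r)\le\lambda$. The atoms with $x_a^*\le r$ lie in at most $3^dk$ cells. By the choice of the heavy cells, the atoms outside heavy cells therefore also have total probability at most $\lambda$.

Let $Y$ consist of the atoms that have $x_a^*>r$ or lie outside the heavy cells. Then $p(Y)\le2\lambda$. An atom $a\notin Y$ is within distance $r\le g$ of a point of $C_1$, and that point lies in an active cell. After the move, their distance is at most $(1+\varepsilon)r\le\min\{2g,w_a\}$. ∎

### Step 3: A random separator tree

The *items* are the active cells and the points of $Z$. A cell has weight $1$ and is located at its midpoint. A point of $Z$ has weight $\min\{1,k/|Z|\}\ge\varepsilon^{O(1)}$. The total weight is $O(k)$, and the weight at any one location is at most $2$.

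The *sites* of a set of items are its points of $Z$ and the fine points of its cells. A set of weight $\kappa$ has at most $\kappa\,\varepsilon^{-O(1)}$ sites.

Let $Q(z,t)=\{s:\|s-z\|_\infty\le t\}$. We say that this cube *cuts* a cell with midpoint $o$ if $\big|\|o-z\|_\infty-t\big|\le3g$. Put $\beta=1/(5^d+1)$ and $\kappa_0=\varepsilon^{-4d}$.

**Lemma 11.** *Let $V$ be a set of items of weight $\kappa>\kappa_0$. In time polynomial in $|V|$ one can find a point $z$, a number $\rho>0$, and a finite union of intervals $I\subseteq[\rho,2\rho]$ of measure at least $\rho/2$, such that for every $t\in I$:*

1. *the items of $V$ inside $Q(z,t)$, and those outside it, each have total weight at most $(1-\beta)\kappa$;*
2. *$Q(z,t)$ cuts $O(\kappa^{1-1/d})$ cells of $V$.*

*Proof.* Among the cubes centered at an item of $V$ that contain weight more than $\beta\kappa$, let $Q(z,\rho)$ be a smallest one. Since $\beta\kappa\ge2$, we have $\rho>0$. Divide $Q(z,2\rho)$ into $5^d$ cubes of side $4\rho/5$. By minimality, each contains weight at most $\beta\kappa$. As $5^d\beta=1-\beta$, the first claim holds for all $t\in[\rho,2\rho]$.

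If $\rho\le g\kappa^{1/d}$, every such cube cuts $O((1+\rho/g)^{d-1})=O(\kappa^{1-1/d})$ cells, and we take $I=[\rho,2\rho]$. Otherwise, a uniform $t\in[\rho,2\rho]$ cuts at most $6g\kappa/\rho\le6\kappa^{1-1/d}$ cells of $V$ in expectation. Let $I$ consist of the values of $t$ that cut at most $12\kappa^{1-1/d}$ of them, and apply Markov's inequality. ∎

**The tree.** Each vertex $\nu$ of the tree has a set $V_\nu$ of items, of weight $\kappa_\nu$. The root has all items. If $\kappa_\nu\le\kappa_0$, then $\nu$ is a leaf.

Otherwise apply Lemma 11 to obtain $z_\nu,\rho_\nu,I_\nu$. Draw $t$ uniformly from $I_\nu$ using fresh randomness, and put $Q_\nu=Q(z_\nu,t)$. The *cut cells of $\nu$* are the cells of $V_\nu$ cut by $Q_\nu$. Discard them. Give the remaining items inside $Q_\nu$ to one child and those outside to the other.

The depth of the tree is $D=O(\log 2k)$. Each atom follows a path from the root to a leaf, according to the side of each cube on which it lies.

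At an internal vertex, put $\xi_\nu=\kappa_\nu^{-1/(2d)}$. Fix a $(\xi_\nu\rho_\nu)$-net $\Pi_\nu$ of the boundary of $Q_\nu$, with $|\Pi_\nu|=O(\kappa_\nu^{(d-1)/(2d)})$. Its points are the *portals*. Weights decrease geometrically along any path, so the internal vertices of a path satisfy
$$\sum_\nu\xi_\nu=O(\kappa_0^{-1/(2d)})=O(\varepsilon^2).\tag{6}$$

**Options.** Let $\kappa_1=(c_2/\delta)^d$ for a sufficiently large constant $c_2$, with $\kappa_1=\infty$ if $\delta=0$. Each vertex has a list of *options*, which are finite point sets.

- An internal vertex with $\kappa_\nu>\kappa_1$ is *large*. Its only option is the union of $\Pi_\nu$ and the shields of its cut cells.
- Any other internal vertex is *small*. An option consists of at most $c_1$ fine points from each of its cut cells, together with at most $|\Pi_\nu|$ further sites of $V_\nu$.
- At a leaf, every set of sites of $V_\nu$ is an option.

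**Definition 12.** A *selection* chooses one option at every vertex; we say that the vertex *opens* those points. The *size* of the selection is the sum of the sizes of the chosen options. Its *distance vector* $x$ records, for each atom $a$, the distance from $s_a$ to the points opened on the path of $a$. This distance is $\infty$ if there are no such points.

The union of all points opened by a selection has cost at most $\Phi(x)$.

**Lemma 13.** *Along any root-to-leaf path, the product of the numbers of options is at most*
$$\Gamma=(1/\varepsilon)^{O(\min\{k^{1-1/d},\,\delta^{-(d-1)}\})}\cdot2^{(1/\varepsilon)^{O(1)}}.$$

*Proof.* A leaf has $(1/\varepsilon)^{O(1)}$ sites. A small vertex of weight $\kappa$ has $\kappa^{O(1)}$ sites, because $\kappa>\varepsilon^{-4d}$. Its number of options is therefore at most
$$(1/\varepsilon)^{O(\kappa^{1-1/d})}\cdot\kappa^{O(\kappa^{(d-1)/(2d)})}=(1/\varepsilon)^{O(\kappa^{1-1/d})}.$$
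The weights of the small vertices on a path decrease geometrically, starting from at most $\min\{O(k),\kappa_1\}$. Summing the exponents gives the claim. ∎

**Lemma 14 (main lemma).** *Let $g$ be as in Lemma 10. With probability at least $1/2$, the tree has a selection of size at most $(1+\delta)k$ whose distance vector satisfies $\Phi(x)\le\mathrm{OPT}+O(\varepsilon\Delta)$.*

*Proof.* Take $C$, $w$ and $Y$ from Lemma 10. We define the selection from the root downward. Let $S_\nu$ be the set of points opened at proper ancestors of $\nu$. Let $C_\nu$ consist of the centers of $C$ that have their home in $V_\nu$ and were not opened at a proper ancestor.

- A large vertex opens its only option.
- A small vertex opens all centers of $C_\nu$ whose home is one of its cut cells. If $C_\nu\neq\emptyset$, it also opens, for each portal, a center of $C_\nu$ nearest to that portal.
- A leaf opens $C_\nu$.

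These are valid options by Lemma 10(1). Ties are broken by a fixed rule.

*Size.* The vertices containing a given item form a path. Hence the small vertices and leaves together open each center of $C$ at most once. A large vertex opens $O(\kappa_\nu^{1-1/d})$ points. Charge these to its items at the rate $O(\kappa_\nu^{-1/d})$ per unit of weight. By geometric decrease, each unit of weight is charged $O(\kappa_1^{-1/d})$ in total. The large vertices thus open $O(k\kappa_1^{-1/d})$ points, which is at most $\delta k$ if $c_2$ is large enough.

*Atoms outside $Y$.* Let $a\notin Y$, let $c$ be the center given by Lemma 10(3), and let $\Box$ be its home. The $\ell_\infty$-distance from $s_a$ to the midpoint of $\Box$ is less than $3g$. So $a$ and $\Box$ follow the same path until $\Box$ is cut or a leaf is reached. By that vertex, either $c$ or $G(\Box)$ has been opened on the path. By (5), $x_a\le\max\{g/2,\|s_a-c\|\}\le w_a$.

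*Atoms in $Y$.* Fix $a\in Y$. Along its path we maintain a number $u_\nu$, equal to $w_a$ at the root, such that
$$u_\nu\ge\max\{g/2,\ \mathrm{dist}(s_a,S_\nu\cup C_\nu)\}.\tag{7}$$
Let $\nu$ be an internal vertex on the path, and let $\nu'$ be the next vertex. Let $c$ be a point of $S_\nu\cup C_\nu$ nearest to $s_a$. Call the step *bad* if exactly one of $s_a$ and $c$ lies in $Q_\nu$. Set $u_{\nu'}=u_\nu+2\xi_\nu\rho_\nu$ after a bad step, and $u_{\nu'}=u_\nu$ otherwise.

We check (7) at $\nu'$. If $c\in S_\nu$, it is still available. If the home of $c$ is a cut cell of $\nu$, then $\nu$ opens $c$ or the shield of that cell, and (5) applies. In all other cases, $c$ and its home lie on the same side of $Q_\nu$. If the step is not bad, it follows that $c\in S_{\nu'}\cup C_{\nu'}$.

If the step is bad, the segment from $s_a$ to $c$ meets the boundary of $Q_\nu$. Some portal $\pi$ then satisfies
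$$\|s_a-\pi\|+\|\pi-c\|\le\|s_a-c\|+2\xi_\nu\rho_\nu .$$
The vertex $\nu$ opens a point within distance $\|\pi-c\|$ of $\pi$, namely $\pi$ itself or its nearest center in $C_\nu$. This proves (7).

Now condition on the random choices at the proper ancestors of $\nu$. They determine $c$, $u_\nu$, $z_\nu$, $\rho_\nu$, $I_\nu$ and $\xi_\nu$. A bad step requires $t$ to lie between $\|s_a-z_\nu\|_\infty$ and $\|c-z_\nu\|_\infty$. This interval has length at most $u_\nu$, and the density of $t$ is at most $2/\rho_\nu$. So the conditional expectation of $u_{\nu'}$ is at most $(1+4\xi_\nu)u_\nu$.

Consequently, $u_\nu$ divided by the product of the factors $1+4\xi$ over the proper ancestors of $\nu$ is a supermartingale with a bounded number of steps. By (6), that product is always at most $1+O(\varepsilon^2)$. Write the value of $u$ at the leaf as $w_a+f_a$. Then $f_a\ge0$, $\mathbb E[f_a]=O(\varepsilon^2)w_a$, and $x_a\le w_a+f_a$ by (7).

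*Total error.* Put $f_a=0$ for $a\notin Y$. By (3),
$$\mathbb E\Big[\sum_ap_af_a\Big]\le O(\varepsilon^2)(1+2\lambda)\Phi(w)=O(\varepsilon\Delta).$$
With probability at least $1/2$, the sum is at most twice this bound. In that event, $\Phi(x)\le\Phi(w)+\sum_ap_af_a\le\mathrm{OPT}+O(\varepsilon\Delta)$. ∎

### Step 4: Optimizing an expected maximum over the tree

Let $t_l=(1+\varepsilon)^l\varepsilon\Delta$, and let $L$ be the least integer with $t_L\ge\Delta/\varepsilon$. Then $L=O(\lambda/\varepsilon)$ and $t_L\le2\Delta/\varepsilon$. Put $B=\lceil3\lambda^2/\varepsilon\rceil$, and write $u_+=\max\{u,0\}$.

A function from Lemma 8 divides the nodes, and hence the atoms, into $B$ groups. The *profile* $y(x)$ of a vector $x$ has the $BL+1$ coordinates
$$y_{b,l}=p(\{a\text{ in group }b:\ x_a>t_l\})\quad(0\le b<B,\ 0\le l<L),\qquad y_\infty=\frac1{8\Delta}\sum_ap_a(x_a-t_L)_+ .$$
Each coordinate is a sum over atoms. Define
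$$\Psi(y)=t_0+\sum_{l=0}^{L-1}\varepsilon t_l\Big(1-\prod_b(1-y_{b,l})_+\Big)+8\Delta\,y_\infty .$$

**Lemma 15.** *For every grouping and every $x$, we have $\Phi(x)\le\Psi(y(x))$. If $\Phi(x)\le2\Delta$, then $y_\infty(x)\le1/2$, and some function from Lemma 8 gives $\Psi(y(x))\le\Phi(x)+O(\varepsilon\Delta)$.*

*Proof.* Write $H=H_x$, $\mu=\mu_x$ and $J_l=1-\prod_b(1-y_{b,l})_+$. Fix $l$, and let $q_i=q_i(t_l)$. The Bonferroni inequalities give
$$0\le\prod_{i\text{ in group }b}(1-q_i)-(1-y_{b,l})_+\le\sum_{i<i'\text{ in group }b}q_iq_{i'} .$$
Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Hence
$$H(t_l)\le J_l\le H(t_l)+\sum_{i<i'\text{ in the same group}}q_iq_{i'}.\tag{8}$$
To bound $\Phi(x)=\int H$, use $H\le1$ on $[0,t_0]$, $H\le J_l$ on $[t_l,t_{l+1}]$, and $H\le\mu$ on $[t_L,\infty)$. This proves the first claim.

Now suppose $\Phi(x)\le2\Delta$. For $t\ge t_L$, Markov's inequality gives $H(t)\le2\varepsilon$. By (2), $\mu(t)\le H(t)/(1-H(t))\le(1+4\varepsilon)H(t)$. Therefore
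$$8\Delta\,y_\infty\le(1+4\varepsilon)\int_{t_L}^\infty H\le4\Delta .$$

Draw the grouping as in Lemma 8. If $H(t_l)\ge1-\varepsilon$, then $J_l\le1\le(1+2\varepsilon)H(t_l)$. Otherwise (2) gives $\mu(t_l)\le\lambda$ and $\mu(t_l)\le2\lambda H(t_l)$. The sum in (8) then has expectation at most $3\mu(t_l)^2/(2B)\le\varepsilon H(t_l)$. In both cases $\mathbb E[J_l]\le(1+2\varepsilon)H(t_l)$.

Since $H$ is nonincreasing, $\varepsilon t_lH(t_l)\le(1+\varepsilon)\int_{t_{l-1}}^{t_l}H$ for every $l\ge0$. Summing gives $\mathbb E[\Psi(y(x))]\le\varepsilon\Delta+(1+4\varepsilon)\Phi(x)$. ∎

**Lemma 16.** *Suppose the tree has a selection $\sigma$ of size at most $(1+\delta)k$ whose distance vector $x$ satisfies $\Phi(x)\le2\Delta$. Then one can find at most $(1+\delta)k$ centers of cost at most $\Phi(x)+O(\varepsilon\Delta)$ in time $\Gamma\cdot2^{(1/\varepsilon)^{O(1)}}k^{O(1)}N\log^{O(1)}N$.*

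*Proof.* We run the following dynamic program for every function in Lemma 8, and analyze it for the one that Lemma 15 provides for $x$. Put
$$\gamma=\varepsilon^2/B,\qquad\gamma'=\gamma/2^{D+2},\qquad\zeta=\gamma/(4D+4).$$

There is one table for each vertex $\nu$ and each choice of options at its proper ancestors. An entry is a choice of options in the subtree of $\nu$. Together with the ancestors' options, it determines the distances of all atoms whose paths pass through $\nu$, and hence their contribution to the profile. Add $\gamma'$ to every coordinate of this contribution once for each leaf of the subtree, and then cap every coordinate at $1$. Call the result $\bar y$. Its coordinates lie in $[\gamma',1]$.

At a leaf, generate one entry for each option. At an internal vertex, take each option in turn and combine all pairs of entries from the two corresponding child tables; here $\bar y=\min\{1,\bar y_1+\bar y_2\}$. Discard all options and entries of size more than $(1+\delta)k$. Among entries with the same size and the same vector $\lfloor\log_{1+\zeta}\bar y\rfloor$, keep only one.

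Consider the table of a vertex of height $j$, with the ancestors' options taken from $\sigma$. We claim that it contains an entry with the same size as the restriction of $\sigma$ to the subtree, and with $\bar y$ coordinatewise at most $(1+\zeta)^{j+1}$ times that of the restriction. This follows by induction. Using the option of $\sigma$ at the vertex, addition and capping preserve the children's factor, and pruning loses one more factor $1+\zeta$.

At the root, the total padding is at most $\gamma/4$, and $(1+\zeta)^{D+1}\le1+\gamma/2$. So the root table contains a selection whose distance vector $x'$ satisfies, coordinatewise,
$$\min\{1,y(x')\}\le\min\{1,y(x)\}+\gamma .$$
As $y_\infty(x)\le1/2$, the cap has no effect on the last coordinate of either profile. Capping the other coordinates does not change $\Psi$. Therefore
$$\Phi(x')\le\Psi(y(x'))\le\Psi(y(x))+\gamma(Bt_L+8\Delta)\le\Phi(x)+O(\varepsilon\Delta).$$
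We evaluate the true cost of the points opened by each root entry and return the best set.

A table has at most $(2k+1)((D+1)/\varepsilon)^{O(BL)}$ entries. Since $(D+1)^j\le j!\,e^{D+1}$ for all $j$, and $D=O(\log2k)$, this is at most $2^{(1/\varepsilon)^{O(1)}}k^{O(1)}$. By Lemma 13 there are at most $2^{D+1}\Gamma$ pairs consisting of a table and an option of its vertex. An entry at a leaf is computed in time $(k/\varepsilon)^{O(1)}N$. The time bound follows. ∎

**The approximation scheme.** We can now prove the main result.

*Proof of Theorem 2.* For each $\Delta$, compute $Z$. For each $g$, build the tree and run the algorithm of Lemma 16. Return the best solution found, or an arbitrary point if none is found.

For the correct $\Delta$ and $g$, Lemma 14 provides, with probability at least $1/2$, a selection of size at most $(1+\delta)k$ with $\Phi(x)\le\mathrm{OPT}+O(\varepsilon\Delta)\le2\Delta$. Lemma 16 then gives cost $(1+O(\varepsilon))\mathrm{OPT}$. There are $O(\lambda\log N)$ pairs $(\Delta,g)$, so Lemmas 9, 11, 13 and 16 give the stated running time. ∎

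## 4 Lower Bounds

Auxiliary notation in this section is independent of Section 3.

ETH implies that 3-SAT with $n$ variables and $O(n)$ clauses has no $2^{o(n)}$-time algorithm [22]. Gap-ETH [11, 26] implies the same for distinguishing satisfiable formulas of this kind from those in which every assignment violates $\Omega(n)$ clauses. In both cases we may assume that each variable occurs at most $b=O(1)$ times [29].

### 4.1 Dependence on $k$ and $\delta$

The reduction follows the vertex cover reduction of Feder and Greene [13]. Combining Gap-ETH with compact grid embeddings is an idea used for the traveling salesman problem in [24]. Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover. We use two known facts.

- For $d\ge3$, every connected graph with $m$ edges is a minor of the $d$-dimensional grid of side $O(m^{1/(d-1)})$, and the embedding can be constructed in polynomial time [4].
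- There is a fixed planar gadget whose substitution for a crossing of two edges increases $\mathrm{vc}$ by a fixed constant [16].

**Lemma 17.** *From a formula as above, one can compute in polynomial time an integer $k'$ and a graph $G$ of maximum degree $3$, drawn in a $d$-dimensional grid with $O(n^{d/(d-1)})$ points so that its edges are internally disjoint grid paths. If the formula is satisfiable, then $\mathrm{vc}(G)\le k'$. If every assignment violates at least $u$ clauses, then $\mathrm{vc}(G)\ge k'+u/b$.*

*Proof.* Start with the standard graph that has an edge for each variable and a triangle for each of the $m$ clauses, with each triangle vertex joined to its literal. A satisfying assignment gives a cover of size $n+2m$. A cover of size $n+2m+s$ contains at most $s$ variable edges and triangles in full, and so it gives an assignment violating at most $bs$ clauses.

Replacing a vertex by a three-vertex path, and distributing its edges between the two ends, increases $\mathrm{vc}$ by exactly $1$. After $O(n)$ such splits, the maximum degree is $3$.

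For $d\ge3$, apply the first fact to a connected supergraph with $O(n)$ edges. A minor model of a graph of maximum degree $3$ contains a subdivision of that graph, which is the required drawing.

For $d=2$, draw the graph with crossings in an $O(n)\times O(n)$ grid, giving each edge its own horizontal track. Subdividing an edge twice increases $\mathrm{vc}$ by $1$, so we may assume that crossing edges have no common end. Replace each crossing by the gadget, and split vertices of high degree consistently with the planar embedding. Refining the grid by a constant factor makes room to draw these constant-size pieces.

All operations change $\mathrm{vc}$ by known amounts. Let $k'$ be $n+2m$ plus their total. ∎

*Proof of Theorem 4.* Scale the drawing by $100$. On the path of each edge $e$, place a point at every interior integer position. Among the points at positions $1,\dots,99$, delete at most two and space the rest evenly between positions $1$ and $99$, so that the path has $3t_e+1$ points for some integer $t_e$. Consecutive points are then between $1$ and $1.03$ apart. Every bend carries a point, and the two *end points* of the path are at distance $1$ from the vertices of $e$. These points, each with probability $1$, form the instance. Let $k=k'+\sum_et_e$. Both $k$ and $N$ are $O(n^{d/(d-1)})$.

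Centers at a vertex cover, together with $t_e$ centers on each path, cover all points with radius $1.03$. So a satisfiable formula gives $\mathrm{OPT}\le1.03$.

Two input points at distance less than $\sqrt5$ are either at most two steps apart on one path, or are end points next to a common vertex. A ball of radius less than $\sqrt5/2$ therefore has one of two types. Either it contains at most three points, all on one path, or it meets several paths and contains only end points next to one vertex.

Consider a cover by such balls, and let $U$ be the set of vertices that have a ball of the second type. The path of $e$ needs at least $t_e$ balls of the first type, and at least $t_e+1$ if $e$ has no end in $U$. Adding one end of each such edge to $U$ gives a vertex cover. Hence the number of balls is at least $\sum_et_e+\mathrm{vc}(G)$.

Since $1.05\cdot1.03<\sqrt5/2$, the task of Theorem 2 with $\varepsilon=1/20$ distinguishes the two cases of Lemma 17 whenever $\delta k<u/b$. For part 1, take $\delta=0$ and $u=1$, and note that $k^{1-1/d}=O(n)$. For part 2, take $u=\Omega(n)$ and let $\delta$ be a small constant multiple of $n^{-1/(d-1)}$. Then $\delta^{-(d-1)}=O(n)$. ∎

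### 4.2 Dependence on $\varepsilon$

We reduce from the problem of finding a clique of size $h$ in a graph $G$ with $q$ vertices. We assume that $2\le h\le q$ and that $G$ has an edge. Under ETH, this problem has neither an $f(h)q^{o(h)}$-time algorithm [8] nor a $2^{o(q)}$-time algorithm [22].

**Encoding edges in an expected maximum.** A *slot* is a tuple $(i,i',u,u',\sigma)$, where $1\le i<i'\le h$, the pair $(u,u')$ is an ordered pair of adjacent vertices, and $\sigma\in\{-1,1\}$. Number the slots $1,\dots,m$. For slot $t=(i,i',u,u',\sigma)$, set $\chi_{i,u}(t)=\chi_{i',u'}(t)=\sigma$, and set all other values $\chi_{\cdot,\cdot}(t)$ to $0$. For $1\le t\le m$ define
$$\alpha=\frac1{8mh},\qquad b_t=1-3\alpha(m+1-t),\qquad W_{i,u}(t)=b_t\big(1+\alpha\chi_{i,u}(t)\big),\qquad\tau_t=\sum_{j\le t}b_j^{-h},$$
and put $W_{i,u}(m+1)=1$. Each $W_{i,u}$ is increasing, and $W_{i,u}(1)\ge1-1/(2h)$. Also $b_t^h\ge5/8$, so $\tau_m\le2m$.

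The *stack* $(i,u)$ consists of $m$ independent points. Its $t$-th point has *height* $\tau_t$ and is present with probability $1-W_{i,u}(t)/W_{i,u}(t+1)$. Thus $W_{i,u}(t)$ is the probability that no point of index at least $t$ is present.

For vertices $u_1,\dots,u_h$, let $T$ be the largest height present in the stacks $(i,u_i)$, or $0$ if no point is present. Put $T_0=\tau_m-m-\alpha^2h(h-1)$, and note that $T_0+\alpha^2\le m$.

**Lemma 18.** *We always have $\Pr[T>0]\le1/2$. If $u_1,\dots,u_h$ form an $h$-clique, then $\mathbb E[T]=T_0$. Otherwise $\mathbb E[T]\ge T_0+2\alpha^2$.*

*Proof.* The first claim is a union bound. Next,
$$\mathbb E[T]=\sum_tb_t^{-h}\Big(1-\prod_iW_{i,u_i}(t)\Big)=\tau_m-\sum_t\prod_i\big(1+\alpha\chi_{i,u_i}(t)\big).$$
The two slots $(i,i',u,u',\pm1)$ contribute $2+2\alpha^2$ to the last sum if $u_i=u$ and $u_{i'}=u'$, and contribute $2$ otherwise. So $\mathbb E[T]=\tau_m-m-2\alpha^2e$, where $e$ is the number of pairs $i<i'$ with $u_i$ adjacent to $u_{i'}$. ∎

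**Forcing a choice of stacks.** Let $\ell\ge q$ be the least integer for which $\vartheta=\pi/(4\ell+2)$ satisfies $24m\vartheta\le\alpha^2$. Put $R=\cos\vartheta$, $\eta=\sin\vartheta$ and $\gamma=\eta^2/(4m)$. Then
$$R+\gamma(T_0+\alpha^2)\le R+\eta^2/4<1.\tag{9}$$

Place $h$ regular $(2\ell+1)$-gons of circumradius $1$ in the plane, with their midpoints $10$ apart on a line. Their corners are input points of probability $1$. When discussing one polygon, we take its midpoint as the origin.

A *diameter* is a pair of corners $\ell$ steps apart; its length is $2R$. The diameters of a polygon form a single cycle of length $2\ell+1$. Number the corners $0,\dots,2\ell$ along this cycle and *mark* the even ones. Every diameter has a marked end, and every marked corner lies on a diameter whose other end is unmarked.

Label the marked corners of each polygon by vertices of $G$, using every vertex at least once. At a corner $v$ of polygon $i$ with label $u$, place an independent copy of the stack $(i,u)$. Its point of height $\tau$ is located at $(1+\gamma\tau)v$. Finally, let $k=2h$.

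**Lemma 19.** *If $G$ has an $h$-clique, then $\mathrm{OPT}\le R+\gamma T_0$. Otherwise $\mathrm{OPT}\ge R+\gamma(T_0+\alpha^2)$.*

*Proof.* Let $u_1,\dots,u_h$ be a clique. In polygon $i$, choose a diameter with one end labeled $u_i$ and the other unmarked. Place centers at its midpoint $c$ and at $-c$; here $\|c\|=\eta$. The two ends are at distance $R$ from $c$.

Every other corner makes an angle of at most $\pi/2-3\vartheta$ with $c$ or with $-c$. As $\sin3\vartheta\ge2\eta$, its squared distance to that center is at most
$$1+\eta^2-2\eta\sin3\vartheta\le R^2-2\eta^2\le(R-\eta^2)^2 .$$
Since $\gamma\tau_m\le\eta^2$, all stacks at these other corners lie within distance $R$ of a center. The realized maximum is therefore at most $R+\gamma T$, and the first claim follows from Lemma 18.

Now suppose that $G$ has no $h$-clique, and let $|F|\le2h$. Let $r$ be the largest distance from a corner to $F$. By (9) we may assume $r<1$.

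A disk of radius $r$ contains corners of at most one polygon. These corners are consecutive, and there are at most $\ell+1$ of them. So each polygon is served by exactly two centers, and the disk of radius $r$ about each contains at least $\ell$ consecutive corners. Two of these corners are $2\cos3\vartheta$ apart and have a midpoint of norm $\sin3\vartheta$. By the parallelogram law, the center is within $\sin3\vartheta$ of that midpoint. Hence both centers have norm at most $6\vartheta$.

Assign each corner to a nearest center. The cycle of diameters is odd, so in each polygon $i$ some diameter has both ends assigned to the same center. Let $v$ be a marked end of it, with label $u_i$. The triangle inequality gives $r\ge R$ and $\mathrm{dist}(v,F)\ge2R-r$. For either center $c$ of this polygon and any $s\ge0$, convexity of the norm gives
$$\|(1+s)v-c\|\ge\|v-c\|+s\,\frac{\langle v,v-c\rangle}{\|v-c\|}\ge2R-r+(1-12\vartheta)s .$$
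The centers of the other polygons are farther from the stack at $v$ than these two.

Let $T$ be the largest height present in the $h$ stacks just chosen. The realized maximum is at least $r$ if $T=0$, and at least $2R-r+(1-12\vartheta)\gamma T$ if $T>0$. Using Lemma 18 and $T\le2m$, we get
$$\mathrm K(\mathcal P,F)\ge R+(r-R)\big(1-2\Pr[T>0]\big)+\gamma\big(\mathbb E[T]-24m\vartheta\big)\ge R+\gamma(T_0+\alpha^2).\qquad∎$$

*Proof of Theorem 5.* The instance has $k=2h\le2q$ and $N=q^{O(1)}$, and $1/(\gamma\alpha^2)=q^{O(1)}$. Its probabilities are rationals with $O(\log q)$ bits. Move each point by at most $\gamma\alpha^2/100$ to a rational point with $O(\log q)$ bits. This changes every cost by at most the same amount. By Lemma 19 and (9), an approximation with $\varepsilon=\gamma\alpha^2/4$ decides whether $G$ has an $h$-clique.

The first running time in the theorem would be $f(2h)q^{o(h)}$, and the second would be $2^{O(q^c\log q)+q^{o(1)}}=2^{o(q)}$. Both contradict ETH.

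The instance is in the existential model. For the locational model, let each stack point appear at a corner whenever it would have been absent. The corners are always present, so no cost changes. ∎

## Appendix A. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Let $\sigma=\min_{|F|\le k}\max_ap_a\,\mathrm{dist}(s_a,F)$. By (1), $\sigma\le\mathrm{OPT}\le N\sigma$.

Choose atoms $a_1,\dots,a_{k+1}$ as follows, writing $s_j$ and $p_j$ for the location and probability of $a_j$, and $F_j=\{s_1,\dots,s_j\}$. The atom $a_1$ has the largest probability. For $j\ge2$, the atom $a_j$ maximizes $p_a\,\mathrm{dist}(s_a,F_{j-1})$, and $\sigma_j$ denotes this maximum. Then $\sigma_2\ge\dots\ge\sigma_{k+1}\ge\sigma$.

Some $a_i$ and $a_j$ with $i<j$ share a nearest center in a solution attaining $\sigma$. Thus $\|s_i-s_j\|\le\sigma/p_i+\sigma/p_j$. If $p_j\le2p_i$, then $\sigma_j\le p_j\|s_i-s_j\|\le3\sigma$. Otherwise $i>1$, and the choice of $a_i$ gives $\mathrm{dist}(s_j,F_{i-1})\le\mathrm{dist}(s_i,F_{i-1})/2$. Hence $\mathrm{dist}(s_i,F_{i-1})\le2\|s_i-s_j\|$, and $\sigma_i\le2p_i\|s_i-s_j\|\le3\sigma$.

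In both cases $\sigma_{k+1}\le3\sigma$. If $\sigma_{k+1}=0$, return $F_k$. Otherwise return the numbers $2^j\sigma_{k+1}/3$ for $0\le j\le\lceil\log_2(3N)\rceil$. ∎

*Proof of Lemma 8.* Number the nodes $1,\dots,n$, where $n\le N$ after nodes without atoms are discarded. Choose $q$ uniformly among the first $\lceil B\log_2(n+1)\rceil$ primes, and then choose $v$ uniformly in $\{1,\dots,q-1\}$. Map node $i$ to $(vi\bmod q)\bmod B$. There are $(B\log N)^{O(1)}$ pairs $(q,v)$.

For $i\ne i'$, the number $|i-i'|$ has at most $\log_2n$ prime factors, so $q$ divides it with probability at most $1/B$. If $q$ does not divide it, the difference $(vi\bmod q)-(vi'\bmod q)$ is nonzero, has absolute value less than $q$, and determines $v$. At most $2(q-1)/B$ such differences are multiples of $B$. The collision probability is therefore at most $3/B$. ∎
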